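# Eliminating Negative Interference in Active Learning with Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data depend on nuisance parameters, a Bayesian update can move belief away from the true target parameter on average. Sloman et al. (2024) called this *negative interference*. They bounded the learner's true information gain from above and gave conditions under which it has no lower bound. We sharpen their upper bound, and show that no choice of nuisance prior lets Bayes' rule both avoid the problem and keep learning in general. Our main theorem then supplies a lower bound for a different update. In every dominated model that is continuous in its parameters, some update rule gains at least an explicit amount for every true target and every nuisance distribution. In regular models this rule is a square-root posterior under a least favorable nuisance prior. The constant in the bound is optimal, and for compact nuisance spaces the bound vanishes only when no rule can guarantee progress. With a suitable design, the learner identifies a discrete target within a logarithmic factor of the optimal budget, without negative interference at any step and without estimating the nuisance parameters.

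## 1 INTRODUCTION

An active learner is often interested in only part of the process that generates its data. It may want a treatment effect, a model indicator or a stable preference, while the observations also depend on other unknown quantities. The Bayesian approach gives these nuisance parameters a prior and integrates them out. Sloman et al. (2024) showed that a mistaken nuisance prior can make the expected change $r^\star$ in the log-belief of the true target negative.

Their results describe the threat. Under a smoothness assumption, $r^\star$ is at most a decreasing function of the bias in the target likelihood (their Theorem 4.5), and it can be unbounded below (their Theorem 4.8). They conclude that the learner must divide its budget between the target and the nuisance parameters. This leaves open whether a learner can be guaranteed a positive gain, and what such a guarantee costs.

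We answer both questions. We show that (i) the upper bound has a sharp form that needs no smoothness (Proposition 4.1), and no nuisance prior, however adaptively chosen, repairs Bayes' rule in general (Theorem 4.2); (ii) a different update has a lower bound on $r^\star$ that holds for all data-generating processes and is known before the experiment is run (Theorem 4.4, our main result); and (iii) under this update beliefs concentrate, at nearly the best possible speed if actions are chosen well (Theorems 4.6 and 4.9). The nuisance distribution may change adversarially throughout.

## 2 PRELIMINARIES

**Notation.** Outcomes lie in a standard Borel space $\mathscr Y$. Densities are taken with respect to a $\sigma$-finite measure $\mu$, which we may assume is a probability measure. The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The Hellinger metric is defined by $H^2(q,q')=1-\langle\sqrt q,\sqrt{q'}\rangle$, and satisfies $2H^2\le \mathrm{D_{KL}}$. We set $0\cdot\infty=0$.

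**General formulation.** We use the setting of Sloman et al. (2024). At step $t$ the learner picks an action $x_t$ from a finite set $\mathscr X$. It observes $y_t$ with density $p(\cdot\mid x_t,\theta^\star,\psi_t)$. The target $\theta^\star\in\mathscr T$ is fixed. The nuisance parameter $\psi_t\in\mathscr S$ is drawn from a distribution $Q_\Psi$ that may depend on the past and on $x_t$.

A *data-generating process* (DGP) consists of $\theta^\star$ and such a choice of $Q_\Psi$ at every step. In the *fixed-$\psi$ formulation*, $\psi_t$ is constant. We assume the following throughout.

**Assumption 2.1 (Continuity).** The spaces $(\mathscr T,d)$ and $\mathscr S$ are complete separable metric spaces. The density $p$ is jointly measurable, and $(\theta,\psi)\mapsto p(\cdot\mid x,\theta,\psi)$ is continuous into $L^1(\mu)$.

*Remark.* By Scheffé's lemma, the continuity holds whenever the density is continuous in its parameters. The parameter spaces may be unbounded or infinite-dimensional. We call the model **regular** if, in addition, $\mathscr S$ is compact and $p>0$.

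**Nuisance priors.** Let $\mathscr C_\theta(x)$ be the convex set of all mixtures of $p(\cdot\mid x,\theta,\psi)$ over $\psi$. The true outcome density $q$ belongs to $\mathscr C_{\theta^\star}(x)$. The separation between two target values is
$$h_x(\theta,\theta')=\inf\{H(q,q'):q\in\mathscr C_\theta(x),\ q'\in\mathscr C_{\theta'}(x)\}.$$
A *nuisance prior* is a Markov kernel $\nu$ from $\mathscr T$ to $\mathscr S$. Its *target likelihood* is $p^\nu_\theta=\int p(\cdot\mid x,\theta,\psi)\,\nu_\theta(d\psi)$.

**Negative interference.** Let $\pi$ be the learner's current belief about the target.

**Definition 2.2 (Update rule).** An update rule is a measurable $f:\mathscr T\times\mathscr Y\to[0,\infty]$ with $\int f(\theta,y)\,\pi(d\theta)=1$ for every $y$. The belief after observing $y$ is $f(\theta,y)\,\pi(d\theta)$. The rule's *target information gain* is
$$r^\star(x)=\mathbb E_{y\sim q}\log f(\theta^\star,y),$$
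and there is *negative interference* if $r^\star(x)<0$.

Bayes' rule is $f=p^\nu_\theta/\int p^\nu_{\theta'}\,\pi(d\theta')$, for which this is the definition of Sloman et al. We also attach to each rule the function
$$b(\theta)=\sup_{\psi\in\mathscr S}\ \mathbb E_{y\sim p(\cdot\mid x,\theta,\psi)}\left[\frac1{f(\theta,y)}\right].$$
By Jensen's inequality, $r^\star(x)\ge-\log b(\theta^\star)$ under every DGP. A bound on $b$ also controls the probability of a large drop in belief.

## 3 RELATED WORK

**Negative interference and robust design.** Sloman et al. (2025) carry the upper bound of Sloman et al. (2024) over to transfer learning. They propose a weighted likelihood whose protection depends on the quality of a relevance function. Go and Isaac (2022) make the acquisition function robust to the prior. Abdulsamad et al. (2026) derive Sibson's (1969) information and tempered posteriors from a game in which nature perturbs a nominal joint distribution. The same objects appear here. Their criterion averages over parameters, whereas our guarantee holds separately for each target value and each nuisance distribution.

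**Least favorable distributions.** Testing two convex sets through their Hellinger-closest pair goes back to Le Cam (1973) and Birgé (1984). The first-order condition at a worst channel is classical in coding theory (Blackwell et al., 1960; Stiglitz, 1966), and Step 2 of our main proof is an argument of that kind. Fauß et al. (2020) use history-dependent least favorable distributions in sequential tests of several hypotheses.

**Decision making against constrained adversaries.** Chen and Rakhlin (2025) and Liu et al. (2025) study adversaries confined to one of finitely many classes. They bound risk or regret by decision-estimation coefficients, using saddle points that control the log-weight of the true class. For finite target spaces, the order of the budget in Theorem 4.9 is in line with these results, and we do not claim that order as new.

The closest construction is the betting market of Appel and Kosoy (2025). Its bets are built from Hellinger projections of a central forecast, which is also the geometry behind our rule. Their argument credits the true hypothesis with its distance from the forecast, and this distance can be zero. Theorem 4.4 gives a positive gain to every target value at once, proves optimality, and needs no finiteness or compactness for its guarantee.

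**Tempering and e-values.** Tempered posteriors are known to concentrate under a prior mass condition alone (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya et al., 2019). Theorem 4.6 extends this property to adversarial nuisance parameters, with no condition on their complexity. Prior-to-posterior ratios serve as e-values in Waudby-Smith and Ramdas (2020) and Grünwald (2023). E-posteriors need not be normalized, while our beliefs are probability distributions.

## 4 ELIMINATING NEGATIVE INTERFERENCE

We take up three questions. Can Bayes' rule be protected by a good nuisance prior (Theorem 4.2)? What gain can another rule guarantee (Theorem 4.4)? How quickly does a protected learner learn (Theorems 4.6 and 4.9)?

**The limits of Bayes' rule.** Let $N\subset\mathscr T$ have mass $w=\pi(N)\in(0,1)$. Let $p_N$ and $\tilde p$ be the $\pi$-averages of $p^\nu_\theta$ over $N$ and over its complement. Write $\mathcal D_{\theta^\star}$, $\mathcal D_N$ and $\widetilde{\mathcal D}$ for the divergences $\mathrm{D_{KL}}(q\,\|\,\cdot)$ to $p^\nu_{\theta^\star}$, $p_N$ and $\tilde p$. The following elementary bound is proved in Appendix A.2.

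**Proposition 4.1 (Sharp upper bound).** *If these divergences are finite, Bayes' rule satisfies*
$$r^\star(x)\le-\log\left(w\,e^{\mathcal D_{\theta^\star}-\mathcal D_N}+(1-w)\,e^{\mathcal D_{\theta^\star}-\widetilde{\mathcal D}}\right).$$
*For $N=\{\theta^\star\}$, equality is attainable for all values of $w$, $\mathcal D_{\theta^\star}$ and $\widetilde{\mathcal D}$.*

The bound of Sloman et al. (2024) is $(1-w)(\widetilde{\mathcal D}-\mathcal D_{\theta^\star})$. For $N=\{\theta^\star\}$, ours is strictly smaller unless $\widetilde{\mathcal D}=\mathcal D_{\theta^\star}$. For other $N$, it dispenses with their smoothness assumption.

One might hope to avoid negative interference by choosing $\nu$ well. The next theorem, proved in Appendix A.3, shows that this can cost all progress.

**Theorem 4.2 (No nuisance prior repairs Bayes' rule).** *There are a finite model with three target values and one action, and a DGP in that model, with the following property. Suppose a learner starts from the uniform belief and applies Bayes' rule, with nuisance priors that depend arbitrarily on the history. If it has $r^\star\ge-\varepsilon$ at every step under every DGP, then under this DGP*
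$$\pi_T(\theta^\star)\le\tfrac13+T\sqrt{3\varepsilon/2}\qquad\text{for all }T.$$
*In the same model, the rule of Theorem 4.4 has $r^\star\ge0$ at every step and $\mathbb E[1-\pi_T(\theta^\star)]\le2(5/6)^{T/2}$ under every DGP.*

With $\varepsilon=0$, a Bayesian learner that is safe from negative interference never raises its belief in the truth, although the problem is easy.

**A guaranteed gain.** The main theorem is stated in terms of the following quantity.

**Definition 4.3 (Guaranteed target information gain (GTIG)).** Let $m_\nu=\int\sqrt{p^\nu_\theta}\,\pi(d\theta)$. Then
$$\mathrm{GTIG}(x)=-\log\,\sup_\nu\|m_\nu\|\ \ge 0 .$$

This is half of Sibson's information of order $1/2$, minimized over nuisance priors. It depends only on the model and the current belief. The proof of the theorem is in Appendix A.4.

**Theorem 4.4 (Lower bound on $r^\star(x)$).** *Fix any belief $\pi$ and action $x$.*

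*(a) There is an update rule such that, for every $\theta\in\mathscr T$,*
$$b(\theta)\le\min\left\{e^{-\mathrm{GTIG}(x)},\ 1-\int h_x^2(\theta,\theta')\,\pi(d\theta')\right\}.\tag{1}$$
*In particular,*
$$r^\star(x)\ge\mathrm{GTIG}(x)\quad\text{under every DGP.}$$

*(b) In a regular model, some $\nu$ attains the supremum in Definition 4.3 and yields such a rule through*
$$f(\theta,y)=\sqrt{p^\nu_\theta(y)}\,\big/\,m_\nu(y).\tag{2}$$

*(c) The rules constructed in (a) and (b) have $\int b\,d\pi=e^{-2\,\mathrm{GTIG}(x)}$, and no update rule has a smaller value. For each $c>1$, there are a model and a belief for which no rule achieves $r^\star(x)\ge c\,\mathrm{GTIG}(x)$ under every DGP.*

*(d) Suppose $\mathscr S$ is compact and $\mathrm{GTIG}(x)=0$. Then some density $q$ lies in $\mathscr C_\theta(x)$ for $\pi$-almost every $\theta$. Every rule either leaves the belief unchanged $q$-almost surely, or has negative interference, under a suitable fixed $\psi$, for each $\theta^\star$ in a set of positive mass.*

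For compact nuisance spaces, parts (a) and (d) form a dichotomy: some rule has $r^\star(x)>0$ under every DGP if and only if $\mathrm{GTIG}(x)>0$.

The idea of the proof is geometric. The square roots of the target likelihoods are unit vectors, and $m_\nu$ is their mean. When $\nu$ makes this mean as long as possible, no nuisance distribution is worse for $\theta$ than $\nu_\theta$ itself. Hence $b(\theta)=\langle\sqrt{p^\nu_\theta},m_\nu\rangle$, which is at most $\|m_\nu\|$ for every $\theta$.

The guarantee also extends to misspecified models. By (T3) in Appendix A.1, any outcome density $q$ satisfies
$$\mathbb E_q\log f(\theta,y)\ \ge\ -\log b(\theta)-\inf_{q'\in\mathscr C_\theta(x)}\mathrm{D_{KL}}(q\,\|\,q'),\tag{3}$$
provided the infimum is finite. The bias $\mathcal D_{\theta^\star}$ is thus replaced by the divergence to the nearest mixture, which is zero when the model is correct.

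**Learning over time.** We now apply the rule repeatedly. Appendix A.7 shows that all choices can be made measurably in the history.

**Definition 4.5 (Protected learner).** A protected learner starts from $\pi_0$. At step $t$ it obtains $\pi_t$ by a rule $f_t$ that satisfies (1) for $\pi_{t-1}$ and $x_t$. We write $F_T(\theta)=\prod_{t\le T}f_t(\theta,y_t)$ for the density of $\pi_T$ with respect to $\pi_0$, and $\mathrm{GTIG}_t$ for the GTIG under $\pi_{t-1}$.

For $\varepsilon\ge0$, let
$$B_\varepsilon=\Big\{\theta:\ \sup_{x,\psi}\mathrm{D_{KL}}\big(p(\cdot\mid x,\theta^\star,\psi)\,\|\,p(\cdot\mid x,\theta,\psi)\big)\le\varepsilon\Big\}.$$
The next result is proved in Appendix A.5.

**Theorem 4.6 (Concentration under any design).** *Under every DGP and every way of choosing actions, a protected learner satisfies the following.*

*(a) With probability at least $1-\delta$, simultaneously for all $T$,*
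$$\log F_T(\theta^\star)\ge\sum_{t\le T}\mathrm{GTIG}_t(x_t)-\log\frac1\delta .$$

*(b) For all $T$ and $\varepsilon\ge0$,*
$$\mathbb E\sum_{t\le T}\int h^2_{x_t}(\theta^\star,\theta)\,\pi_{t-1}(d\theta)\le2\log\frac1{\pi_0(B_\varepsilon)}+3T\varepsilon .$$

For example, let $\mathscr T=\mathbb R^k$. Suppose that near $\theta^\star$ the prior density is bounded below and the divergence defining $B_\varepsilon$ is $O(|\theta-\theta^\star|^2)$. Taking $\varepsilon=1/T$ bounds the sum in (b) by $k\log T+O(1)$, even if every observation has its own adversarial nuisance parameter.

**Choosing actions.** It remains to compare the protected learner with learners that are free to risk negative interference. Fix an accuracy $\rho\ge0$.

**Definition 4.7 (Sufficient budget).** An integer $n\ge1$ is a sufficient budget if some procedure, with any adaptive design and any estimator, uses $n$ observations and returns $\hat\theta$ with $\Pr(d(\hat\theta,\theta^\star)>\rho)\le1/8$ under every DGP.

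**Definition 4.8 (Balanced design).** Let $b_t^x$ be the function $b$ of rule (2) for the belief $\pi_{t-1}$ and action $x$. The balanced design draws $x_t$ from a distribution $\lambda$ that maximizes $\kappa\in[0,1]$ subject to
$$\sum_x\lambda(x)\big(1-b_t^x(\theta)\big)\ \ge\ \kappa\,\pi_{t-1}\{\theta':d(\theta,\theta')>2\rho\}\quad\text{for all }\theta.\tag{4}$$

For finite $\mathscr T$ this is a linear program. The design does not use $n$. Its guarantee is proved in Appendix A.6.

**Theorem 4.9 (Cost of protection).** *Consider a regular model with sufficient budget $n$, and the learner that uses rule (2) with the balanced design. Under every DGP, the following hold.*

*(a) If $\mathscr T$ is countable, $\rho=0$ and $\pi_0(\theta^\star)>0$, then*
$$\mathbb E\,\frac{1-\pi_T(\theta^\star)}{\pi_T(\theta^\star)}\le\frac{1-\pi_0(\theta^\star)}{\pi_0(\theta^\star)}\,e^{-T/(16n)} .$$
*Apart from the constant in the exponent, no learner can improve this bound in all models.*

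*(b) In general, let $B=\{\theta\in B_\varepsilon:d(\theta,\theta^\star)\le\rho\}$. Then*
$$\frac1T\sum_{t\le T}\mathbb E\,\pi_{t-1}\{\theta:d(\theta,\theta^\star)>3\rho\}\le16n\left(\frac1T\log\frac1{\pi_0(B)}+\varepsilon\right).$$

With $K$ equally likely target values, $\lceil16n\log(K/\delta)\rceil$ steps give the truth expected belief at least $1-\delta$. The benchmark includes every procedure that spends part of its budget on the nuisance parameters. In the general formulation, such spending therefore saves at most a logarithmic factor in the worst case.

## 5 ILLUSTRATING THE GUARANTEE

We return to two settings of Sloman et al. (2024). The calculations are in Appendix B.

**Linear model.** Let $y\sim\mathcal N(a\theta+Z\psi,I)$. The action $(a,Z)$ is a block of regression rows that share an unrestricted $\psi$, and the belief about $\theta\in\mathbb R$ is Gaussian with variance $\tau^2$. Let $a_\perp$ be the component of $a$ orthogonal to the columns of $Z$. Then
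$$\mathrm{GTIG}=\tfrac14\log\left(1+\tfrac12\tau^2|a_\perp|^2\right),$$
and the rule $f\propto\exp(-|y-a_\perp\theta|^2/4)$ satisfies (1).

The running example of Sloman et al. has one row with $Z\ne0$, so $a_\perp=0$. They found negative interference there for Bayes' rule with Gaussian priors. In fact it affects every rule that changes the belief with positive probability. Two linearly independent rows of that example already guarantee a positive gain, however large $\psi$ is.

**Preference modeling.** Let $y$ be Bernoulli with logit $\theta-\psi x$, where $|\psi|\le M$. Rule (2) assigns to each $\theta$ the logit in $[\theta-M|x|,\theta+M|x|]$ that is closest to a common value $c$. It can therefore be found by a one-dimensional search. The GTIG is positive exactly when the support of the belief has diameter greater than $2M|x|$. Under a Gaussian belief, every action has a positive guaranteed gain.

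## 6 CONCLUSION

Negative interference cannot in general be removed from Bayes' rule without halting learning. It can be removed by taking the square root of a least favorable target likelihood, or a limit of averages of such updates. The resulting learner knows a lower bound on its true gain before it acts.

Our results have three limitations. Theorem 4.9 is proved only for regular models. Its benchmark is the general formulation, and when $\psi$ is fixed, a learner that accepts negative interference may do much better by pooling observations. Finally, we have not studied the cost of computing the least favorable prior in large models. For fixed $\psi$, our guarantees apply to blocks of observations treated as single actions, and how best to choose those blocks is an open question.

# Supplementary Material

Appendix A proves the results of Section 4. Appendix B contains the calculations for Section 5.

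## A PROOFS OF MATHEMATICAL RESULTS

### A.1 STANDARD TOOLS

- **(T1)** If $g(z,k)$ is measurable in $z$ and continuous in $k$, and $k$ ranges over a compact metric space, then $\max_k g(z,k)$ is measurable and has a measurable maximizer (Aliprantis and Border, 2006, Theorem 18.19).
- **(T2)** For nonnegative random variables $f_k$, there are finite convex combinations $g_k$ of $f_k,f_{k+1},\dots$ that converge almost surely in $[0,\infty]$ (Delbaen and Schachermayer, 1994, Lemma A1.1).
- **(T3)** If $Z\ge0$ and $\mathrm{D_{KL}}(q\|q')<\infty$, then $\mathbb E_q\log Z\le\mathrm{D_{KL}}(q\|q')+\log\mathbb E_{q'}Z$ whenever $\mathbb E_{q'}Z<\infty$. This is the Donsker–Varadhan inequality. Taking $Z=1/f$ gives (3).
- **(T4)** A nonnegative supermartingale started at 1 ever exceeds $1/\delta$ with probability at most $\delta$. This is Ville's inequality.

### A.2 PROOF OF PROPOSITION 4.1

We use the convexity of $(s,t)\mapsto\log(we^s+(1-w)e^t)$, as is usual in bounds for Bayes mixtures (e.g., Haussler and Opper, 1997). Jensen's inequality with $s=\log(p_N/q)$ and $t=\log(\tilde p/q)$ gives
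$$\mathbb E_q\log\frac{wp_N+(1-w)\tilde p}{q}\ge\log\left(we^{-\mathcal D_N}+(1-w)e^{-\widetilde{\mathcal D}}\right).$$
The left side equals $-\mathcal D_{\theta^\star}-r^\star(x)$, which proves the bound.

For equality, take two target values and $\mathscr Y=\mathscr S=\{0,1\}$. Under $\theta^\star$ let $y=\psi$, with $\nu_{\theta^\star}(1)=e^{-\mathcal D_{\theta^\star}}$. Under the other value let $y=1$ with probability $e^{-\widetilde{\mathcal D}}$. If the true $\psi$ is 1, the divergences have the prescribed values and $s,t$ are constant under $q$. ∎

### A.3 PROOF OF THEOREM 4.2

Let $\mathscr T=\{-,0,+\}$ and $\mathscr Y=\mathscr S=\{1,2,3,4\}$. Under $\theta=\pm$ the nuisance parameter has no effect, and the outcome distributions are
$$p_+=\tfrac16(2,1,3,0),\qquad p_-=\tfrac16(1,2,0,3).$$
Under $\theta=0$, the four values of $\psi$ give
$$(1,0,0,0),\quad(0,1,0,0),\quad\tfrac13(0,0,2,1),\quad\tfrac13(0,0,1,2).$$
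The DGP has $\theta^\star=0$ and $\psi_t=1,2,1,2,\dots$, so the outcomes are $1,2,1,2,\dots$.

*Bayes' rule.* Along this sequence, the ratio $\pi(+):\pi(-)$ alternates between $1:1$ and $2:1$, whatever the nuisance priors. The average likelihood $\tilde p$ of these two values therefore alternates between $\frac14(1,1,1,1)$ and $\frac1{18}(5,4,6,3)$. Both lie in $\mathscr C_0$. The next observed outcome $y$ always has $\tilde p(y)\ge2/9$.

Fix a step. Let $w<1$ be the current belief in 0, and let $p_0$ be the learner's target likelihood for 0. Consider the DGP that follows the alternating sequence up to this step and then uses $q=\tilde p$. By concavity of the logarithm,
$$-\varepsilon\le r^\star=-\mathbb E_{\tilde p}\log\Big(w+(1-w)\frac{\tilde p}{p_0}\Big)\le-(1-w)\,\mathrm{D_{KL}}(\tilde p\,\|\,p_0).$$
Pinsker's inequality gives $p_0(y)-\tilde p(y)\le\sqrt{\varepsilon/(2(1-w))}$. The belief in 0 can rise only if $p_0(y)>\tilde p(y)$. In that case it rises by
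$$\frac{w(1-w)\,(p_0(y)-\tilde p(y))}{wp_0(y)+(1-w)\tilde p(y)}\le\frac92\,w\sqrt{1-w}\,\sqrt{\frac\varepsilon2}\le\sqrt{\frac{3\varepsilon}2},$$
because $w\sqrt{1-w}\le2/(3\sqrt3)$. Summing over steps proves the first claim.

*The protected learner.* If $q\in\mathscr C_0$ has $q(1)+q(2)=s$, then $q(3)\le\frac23(1-s)$. By Cauchy–Schwarz,
$$1-H^2(p_+,q)\le\sqrt{s/2}+\sqrt{(1-s)/3}\le\sqrt{5/6}.$$
The same holds for $p_-$, and $1-H^2(p_+,p_-)=\sqrt2/3$. So $h^2\ge1-\sqrt{5/6}$ for all distinct target values.

Let $O_t=1/\pi_t(\theta^\star)-1$. The second bound in (1) gives $\mathbb E[O_t\mid\text{past}]\le\sqrt{5/6}\,O_{t-1}$. Since $O_0=2$ and $1-\pi_T(\theta^\star)\le O_T$, the second claim follows. ∎

### A.4 PROOF OF THEOREM 4.4

We suppress $x$ and put $\alpha=\sup_\nu\|m_\nu\|=e^{-\mathrm{GTIG}}$. For any nuisance prior, define
$$a_\nu(\theta)=\langle\sqrt{p^\nu_\theta},m_\nu\rangle=1-\int H^2(p^\nu_\theta,p^\nu_{\theta'})\,\pi(d\theta').$$
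By Cauchy–Schwarz and the definition of $h$,
$$a_\nu(\theta)\le\alpha,\qquad a_\nu(\theta)\le1-\int h^2(\theta,\theta')\,\pi(d\theta'),\qquad\int a_\nu\,d\pi=\|m_\nu\|^2\le\alpha^2.\tag{5}$$
Here $h$ is measurable, being an infimum of continuous functions.

**Step 1: a least favorable prior exists when $\mathscr S$ is compact.** Let $\mathscr M$ be the set of probability measures on $\mathscr S$, which is compact and metrizable in the weak topology. For $\sigma\in\mathscr M$, define the unit vector
$$u(\theta,\sigma)=\Big(\int p(\cdot\mid\theta,\psi)\,\sigma(d\psi)\Big)^{1/2}.$$

The map $u$ is continuous into $L^2(\mu)$. Since $\|\sqrt q-\sqrt{q'}\|^2\le\int|q-q'|\,d\mu$, it suffices to check that the mixture is continuous into $L^1(\mu)$. Compactness of $\mathscr S$ makes it continuous in $\theta$, uniformly in $\sigma$. It is continuous in $\sigma$ because a partition of unity approximates $\psi\mapsto p(\cdot\mid\theta,\psi)$ uniformly by finite sums $\sum_i\varphi_i(\psi)\,p(\cdot\mid\theta,\psi_i)$ with continuous $\varphi_i$.

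Given $\gamma>0$, choose a compact $C\subset\mathscr T$ with $\pi(C)\ge1-\gamma$. Every $m_\nu$ is within $\gamma$ of the closed convex hull of $\{0\}\cup u(C\times\mathscr M)$, which is compact. The set of all $m_\nu$ is therefore totally bounded. Hence some sequence in it converges to a vector $m$ with $\|m\|=\alpha$.

By (T1), choose $\nu$ so that
$$\nu_\theta\ \text{ maximizes }\ \langle u(\theta,\cdot),m\rangle\ \text{ for every }\theta.\tag{6}$$
Then $\langle m_\nu,m\rangle\ge\langle m_{\nu'},m\rangle$ for every $\nu'$, so $\langle m_\nu,m\rangle\ge\alpha^2$. Since $\|m_\nu\|\le\alpha$, we get $\|m_\nu-m\|^2\le0$. Thus $m_\nu=m$.

**Step 2: regular models.** Take $\nu$ from Step 1 and define $f$ by (2), with $f=1$ on the null set where $m_\nu=\infty$. Fix $\theta$, write $v=p^\nu_\theta>0$, and let $q\in\mathscr C_\theta$. For $0<s\le1$ the density $v+s(q-v)$ lies in $\mathscr C_\theta$, so (6) gives
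$$\int m\,\frac{\sqrt{v+s(q-v)}-\sqrt v}{s}\,d\mu\le0 .$$
The integrand is integrable at $s=1$. By concavity of the square root, it increases to $m(q-v)/(2\sqrt v)$ as $s\downarrow0$. Monotone convergence yields
$$\mathbb E_q\frac1{f(\theta,y)}=\int\frac{q\,m}{\sqrt v}\,d\mu\le\int\sqrt v\,m\,d\mu=a_\nu(\theta).$$
Equality holds at $q=v$. Therefore
$$b(\theta)=\langle\sqrt{p^\nu_\theta},m_\nu\rangle .\tag{7}$$
Together with (5), this proves (a) and (b) for regular models, and gives $\int b\,d\pi=\alpha^2$.

**Step 3: general models.** Let $\psi_1,\psi_2,\dots$ be dense in $\mathscr S$. For $k\ge2$, consider the regular model with nuisance space $\{\psi_1,\dots,\psi_k\}$ and densities $(1-1/k)p+1/k$. Step 2 supplies a nuisance prior $\nu^k$ and a rule $f_k$ for this model.

Passing from the original model to this one moves each square-root likelihood, and hence their mean, by at most $\sqrt{2/k}$ in norm. So (7) gives, for every $\theta$ and $j\le k$,
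$$\mathbb E_{\theta,\psi_j}\frac1{f_k(\theta,y)}\le\frac{a_{\nu^k}(\theta)+2\sqrt{2/k}}{1-1/k}\le a_{\nu^k}(\theta)+e_k .\tag{8}$$
The expectation and $a_{\nu^k}$ refer to the original model, and the constants $e_k$ tend to 0.

Apply (T2) under $\pi\otimes\mu$ to obtain convex combinations $g_k$ of $f_k,f_{k+1},\dots$ that converge almost everywhere. Let $\bar a_k$ be the same combinations of the functions $a_{\nu^i}$. Define $g=\limsup_k g_k$ at every point.

By Fubini's theorem and Fatou's lemma, $\int g(\theta,y)\,\pi(d\theta)\le1$ for $\mu$-almost every $y$. For such $y$, set
$$f(\theta,y)=g(\theta,y)+1-\int g(\theta',y)\,\pi(d\theta'),$$
and set $f=1$ otherwise. This is an update rule. For every $\theta$, it satisfies $1/f\le\liminf_k1/g_k$ for $\mu$-almost every $y$.

Fatou's lemma, convexity of $z\mapsto1/z$ and (8) now give
$$\mathbb E_{\theta,\psi_j}\frac1{f(\theta,y)}\le\liminf_k\bar a_k(\theta)\qquad\text{for all }\theta\text{ and }j.$$
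The map $\psi\mapsto\mathbb E_{\theta,\psi}[1/f]$ is lower semicontinuous, being the supremum over $L$ of the continuous maps $\psi\mapsto\mathbb E_{\theta,\psi}\min(1/f,L)$. Its supremum is therefore its supremum over the $\psi_j$. So $b$ is measurable and $b\le\liminf_k\bar a_k$. Now (5) proves (1), and Fatou's lemma gives $\int b\,d\pi\le\alpha^2$.

**Step 4: optimality.** For any rule $f$ and any $\nu$, Cauchy–Schwarz and $\int f\,d\pi=1$ give
$$m_\nu(y)^2\le\int\frac{p^\nu_\theta(y)}{f(\theta,y)}\,\pi(d\theta).$$
Integrating over $y$ shows that $\|m_\nu\|^2\le\int b\,d\pi$. Hence every rule has $\int b\,d\pi\ge\alpha^2$.

For the second claim of (c), let $y=\theta\in\{0,1\}$ and $\pi(0)=1-\gamma$. Every rule has $r^\star\le-\log(1-\gamma)$ when $\theta^\star=0$. Also $\mathrm{GTIG}=-\frac12\log((1-\gamma)^2+\gamma^2)$. The ratio of these two quantities tends to 1 as $\gamma\downarrow0$.

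**Step 5: the case $\mathrm{GTIG}=0$.** Step 1 did not use positivity, so it gives $\nu$ with $\|m_\nu\|=1$. Then
$$\int\|\sqrt{p^\nu_\theta}-m_\nu\|^2\,\pi(d\theta)=1-\|m_\nu\|^2=0.$$
Thus $p^\nu_\theta=q:=m_\nu^2$ for almost every $\theta$.

Any rule has $\int\mathbb E_qf\,d\pi=1$, and $\log f\le f-1$ with equality only at $f=1$. So either $f=1$ almost surely under $\pi\otimes q$, or $\mathbb E_q\log f(\theta,y)<0$ on a set of $\theta$ of positive mass. For almost every such $\theta$, this expectation is the $\nu_\theta$-average of $\mathbb E_{\theta,\psi}\log f(\theta,y)$. The latter is therefore negative for some $\psi$. ∎

### A.5 PROOF OF THEOREM 4.6

(a) By (1), the process $\exp\big(\sum_{t\le T}\mathrm{GTIG}_t(x_t)\big)/F_T(\theta^\star)$ is a nonnegative supermartingale started at 1. Apply (T4).

(b) Assume $\pi_0(B_\varepsilon)>0$, since otherwise there is nothing to prove. Let $B\subset B_\varepsilon$ have positive mass, let $\xi=\pi_0(\cdot\mid B)$, and let $b_t$ belong to the rule used at step $t$.

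Fix $\theta\in B$ and condition on the past and on $x_t$. Mixing $p(\cdot\mid x_t,\theta,\psi)$ over the true $Q_\Psi$ gives a density $q'\in\mathscr C_\theta(x_t)$. By joint convexity, $\mathrm{D_{KL}}(q\|q')\le\varepsilon$. So (3) gives
$$\mathbb E[\log f_t(\theta,y_t)\mid\text{past},x_t]\ge1-b_t(\theta)-\varepsilon .$$
By (T3) with $Z=1+1/f_t$, the negative part of $\log f_t$ has expectation at most $\varepsilon+\log2$. We may therefore sum over $t$ and integrate over $\xi$. On every path, Jensen's inequality gives
$$\int\log F_T\,d\xi\le\log\frac{\pi_T(B)}{\pi_0(B)}\le\log\frac1{\pi_0(B)} .$$
It follows that
$$\mathbb E\sum_{t\le T}\int(1-b_t)\,d\xi\le\log\frac1{\pi_0(B)}+T\varepsilon .\tag{9}$$

For $\theta\in B_\varepsilon$, each member of $\mathscr C_\theta(x)$ is within squared Hellinger distance $\varepsilon/2$ of the member of $\mathscr C_{\theta^\star}(x)$ with the same mixing distribution. The triangle inequality gives $h_x^2(\theta^\star,\theta')\le2h_x^2(\theta,\theta')+\varepsilon$. By (1),
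$$\int h^2_{x_t}(\theta^\star,\theta')\,\pi_{t-1}(d\theta')\le2(1-b_t(\theta))+\varepsilon .$$
Integrate over $\xi$, sum over $t$, and apply (9) with $B=B_\varepsilon$. ∎

### A.6 PROOF OF THEOREM 4.9

We first show that (4) is feasible with $\kappa=1/(16n)$ for every belief $\pi$. The device of running a procedure under a reference model is taken from lower-bound arguments such as that of Foster et al. (2021).

For each action $x$, let $u^x_\theta$ be the square root of the least favorable likelihood in rule (2), and let $m^x=\int u^x_\theta\,d\pi$. Put $v^x=m^x/\|m^x\|$, so that $(v^x)^2$ is a positive density. Run the $n$-step procedure of Definition 4.7 in two ways:

- Under $P_\theta$, action $x$ produces an outcome with density $(u^x_\theta)^2$. This is a DGP with target $\theta$.
- Under $R$, action $x$ produces an outcome with density $(v^x)^2$.

Define
$$\lambda(x)=\frac1n\sum_{t\le n}R(x_t=x),\qquad\eta(\theta)=\sum_x\lambda(x)\big(1-\langle u^x_\theta,v^x\rangle\big).$$
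The following is a one-sided form of the subadditivity of Hellinger distance (Jayram, 2009).

**Lemma A.1.** *For every event $A$, $\sqrt{R(A)}\le\sqrt{P_\theta(A)}+\sqrt{2n\,\eta(\theta)}$.*

*Proof.* Let $Z_t=u^{x_t}_\theta(y_t)/v^{x_t}(y_t)$ and $L_t=Z_1\cdots Z_t$, so that $L_n^2=dP_\theta/dR$. Put $\eta_t=1-\langle u^{x_t}_\theta,v^{x_t}\rangle$. Under $R$, given the past and $x_t$, we have $\mathbb EZ_t=1-\eta_t$ and $\mathbb EZ_t^2=1$.

Let $\phi(l)=(1-l)_+^2$. For $0\le l\le1$,
$$\mathbb E\,\phi(lZ_t)\le\mathbb E(1-lZ_t)^2=\phi(l)+2l\eta_t .$$
For $l>1$, we have $\mathbb E\,\phi(lZ_t)\le\mathbb E\,\phi(Z_t)\le2\eta_t$. Summing over $t$ gives $\mathbb E_R\,\phi(L_n)\le2n\,\eta(\theta)$. Now take $L^2(R)$ norms in $\mathbf 1_A\le\mathbf 1_AL_n+(1-L_n)_+$. ∎

Call $\theta$ *close* if $\eta(\theta)<1/(16n)$. For close $\theta$, the lemma gives
$$R\big(d(\hat\theta,\theta)>\rho\big)<\big(2\sqrt{1/8}\big)^2=\tfrac12 .$$
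So for any two close points, $\hat\theta$ is within $\rho$ of both with positive $R$-probability. The two points are then within $2\rho$ of each other.

By (7), $b^x(\theta)=\|m^x\|\langle u^x_\theta,v^x\rangle$. Both factors lie in $[0,1]$, and $\|m^x\|=\int\langle u^x_{\theta'},v^x\rangle\,\pi(d\theta')$. Hence
$$\sum_x\lambda(x)\big(1-b^x(\theta)\big)\ge\max\Big\{\eta(\theta),\int\eta\,d\pi\Big\}.$$
If $\theta$ is not close, the first term is at least $1/(16n)$. If $\theta$ is close, no point farther than $2\rho$ from it is close, so the second term is at least $\pi\{\theta':d(\theta,\theta')>2\rho\}/(16n)$. This proves feasibility. The balanced design thus has $\kappa\ge1/(16n)$ at every step.

**Part (a).** Let $O_t=1/\pi_t(\theta^\star)-1$ and $w=\pi_{t-1}(\theta^\star)$. By (4),
$$\mathbb E[O_t\mid\text{past}]\le\frac{1-\kappa(1-w)}{w}-1=(1-\kappa)\,O_{t-1}.$$
Iterating gives the bound.

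For optimality, take $K\ge2$ equally likely target values, one action, no nuisance parameter and an integer $k\ge2$. Each outcome is blank with probability $1-1/k$. Otherwise it names $\theta^\star$ with probability $19/20$, and a uniformly chosen other value with probability $1/20$. This model is regular. Reporting the first name observed shows that $n=3k$ is sufficient, since $e^{-3}+1/20<1/8$.

All $T$ outcomes are blank with probability $(1-1/k)^T\ge4^{-T/k}\ge e^{-5T/n}$. Given this event, the law of any learner's belief does not depend on $\theta^\star$. Every belief satisfies $\frac1K\sum_\theta(1/\pi_T(\theta)-1)\ge K-1=O_0$. Hence some $\theta^\star$ has $\mathbb EO_T\ge O_0\,e^{-5T/n}$.

**Part (b).** If $\theta\in B$ and $d(\theta',\theta^\star)>3\rho$, then $d(\theta',\theta)>2\rho$. So (4) gives, for every $\theta\in B$,
$$\mathbb E[1-b_t^{x_t}(\theta)\mid\text{past}]\ge\frac{\pi_{t-1}\{\theta':d(\theta',\theta^\star)>3\rho\}}{16n}.$$
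Substituting this in (9) completes the proof. ∎

### A.7 DEPENDENCE ON THE HISTORY

If $\mathscr Y$ is countable, there are only countably many histories and nothing to check. In general we argue by induction on the step. The law of the history $z$ is dominated by a product $\Lambda$ of copies of $\mu$ and of the uniform distribution on $\mathscr X$. It therefore suffices to make measurable choices outside a $\Lambda$-null set. The Jankov–von Neumann theorem provides such a choice from any Borel set with nonempty sections (Kechris, 1995, Theorem 18.1).

In Step 1 of Appendix A.4, put $\Phi(z,m)=\int\max_\sigma\langle u(\theta,\sigma),m\rangle\,\pi_z(d\theta)$. This is measurable in $z$ and Lipschitz in $m$, and $\alpha(z)=\sup_{\|m\|=1}\Phi(z,m)$. Select $m$ with $\|m\|=\alpha(z)$ and $\Phi(z,m)=\alpha(z)^2$, which are the only properties of $m$ that were used. Then (T1) makes $\nu$ jointly measurable in $(z,\theta)$.

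In Step 3, apply (T2) under $\Lambda(dz)\,\pi_z(d\theta)\,\mu(dy)$. The GTIG is measurable in $z$ because, by Assumption 2.1 and dominated convergence, it is the limit of its values for the nuisance spaces $\{\psi_1,\dots,\psi_k\}$.

Finally, the left side of (4) is continuous in $\theta$ and the right side is lower semicontinuous. It suffices to impose (4) on a countable dense set. The feasible triples $(z,\lambda,\kappa)$ then form a Borel set with compact sections, and a maximizer can be selected as above.

## B DETAILS OF ILLUSTRATIVE EXAMPLES

### B.1 LINEAR MODEL

Let $J=|a_\perp|^2$. The statistic $a_\perp^\top y$ has law $\mathcal N(J\theta,J)$ for every $\psi$. Passing to a statistic cannot increase Hellinger distance, so
$$1-h^2(\theta,\theta')\le e^{-J(\theta-\theta')^2/8}.$$
Let $\nu_\theta$ be the point mass at the minimum-norm solution of $Z\psi=(a_\perp-a)\theta$. Then $p^\nu_\theta=\mathcal N(a_\perp\theta,I)$, which attains this bound for all pairs at once. Hence
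$$e^{-2\,\mathrm{GTIG}}=\iint e^{-J(\theta-\theta')^2/8}\,\pi(d\theta)\,\pi(d\theta')=(1+J\tau^2/2)^{-1/2}.$$
For this $\nu$, rule (2) depends on $y$ only through $a_\perp^\top y$. So $\mathbb E_{\theta,\psi}[1/f]$ does not depend on $\psi$ and equals $a_\nu(\theta)$. Then (5) gives (1).

If $J=0$, the density $\mathcal N(0,I)$ lies in every $\mathscr C_\theta$, and the second paragraph of Step 5 applies.

### B.2 PREFERENCE MODELING

The set $\mathscr C_\theta(x)$ consists of the Bernoulli distributions with logit in $[\theta-M|x|,\theta+M|x|]$. Square roots of Bernoulli distributions lie on a quarter circle, in the order of their logits. The maximizer in (6) is therefore the logit in this interval that is nearest to the logit $c$ of $m^2/\|m\|^2$.

By Step 5, the GTIG is zero exactly when one logit lies in $\pi$-almost all of these intervals. This happens if and only if the support of $\pi$ has diameter at most $2M|x|$.
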